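\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cross Validation for Adversarial Training with Generated Data:\\ One Run Suffices for Any Student}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage adversarial training fits a teacher on $n_1$ labeled samples, attaches noisy pseudo-labels to $n_2$ extra inputs, and trains a robust student on them. Xing \cite{xing2023} gave a shortcut cross validation formula for a linear student, Gaussian data and $n_2=\infty$. We prove that the adversarial risk of the trained student can be consistently estimated from the teacher's own training set, with no held-out data and no retraining of the student. The student, the attack and the data distribution are arbitrary. We require only mean-square leave-one-out stability of the teacher, at a level that permits overfitting of constant order. Every subbagged bounded learner has this stability when $n_2=O(n_1)$. In contrast, differential privacy of the first stage does not make consistent estimation possible. For a ridge teacher we give a closed-form estimator that attains the minimax error, of order $\min\{1,n_2/(n_1\log n_1)\}$ for $n_2\ge n_1$.
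\end{abstract}

\section{Introduction}

Machine learning models can be misled by small perturbations of their inputs. Adversarial training is the standard defense, and it improves substantially with additional real or generated inputs \cite{carmon2019,gowal2021,wang2023}. These inputs are commonly used in two stages. A teacher trained on the labeled data supplies pseudo-labels, and a student is then adversarially trained on them.

Tuning such a procedure is difficult. Xing \cite{xing2023} studies it in high-dimensional linear regression and observes that the teacher with the best clean risk need not give the most robust student. One therefore has to evaluate the student itself. Its loss on the labeled data is biased, because those data shaped its pseudo-labels. A validation set withholds scarce labels from the teacher. Leave-one-out cross validation (CV) repeats the expensive second stage $n_1$ times, and for an unstable student these repetitions need not describe the model that was actually trained.

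The shortcut in \cite{xing2023} avoids retraining by differentiating an explicit formula for the student. It is tied to a linear student, Gaussian data and $n_2=\infty$. That paper lists neural networks, a more general CV procedure and finite $n_2$ as future directions.

We address the CV problem in all three directions without analyzing the student. The pseudo-labels in \cite{xing2023} contain Gaussian noise that the user draws and therefore knows. For some labeled samples this noise happens to cancel the sample's influence on the teacher. Suitably weighted, those samples act as a test set for anything computed from the pseudo-labels.

The paper makes three contributions.
\begin{itemize}
\item For every stable teacher, every student and every data distribution, a reweighted training loss converges to the adversarial risk of the one student that was trained. No smoothness, convexity or additive structure is assumed in either stage (Section \ref{sec:main}).
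\item The conclusion does not follow from privacy. There is an $\eta$-differentially private first stage for which every estimator errs by order $\min\{\eta,1\}$, even with unlimited retraining (Section \ref{sec:dp}).
\item For the ridge teacher of \cite{xing2023}, the weights have a closed form, and a matching lower bound determines the minimax error. Uniformly consistent one-run CV is possible exactly when $n_2=o(n_1\log n_1)$ (Section \ref{sec:ridge}).
\end{itemize}

\subsection{Related Works}

\paragraph{Adversarial Training.}
Exact asymptotics for adversarially trained linear regression appear in \cite{javanmard2020}. The benefit of generated data is analyzed in \cite{xing2022,xing2023}. For linear and logistic students, \cite{dang2026} tunes distillation using an independent labeled calibration set.

\paragraph{Cross Validation.}
Classical guarantees for CV assume that the final predictor is stable \cite{rogers1978,bousquet2002}. High-dimensional shortcuts use ridge structure or smooth convex objectives \cite{hastie2022,rad2020}. Gastpar et al.\ \cite{gastpar2024} ask which algorithms have a risk that can be estimated from the training set. They give positive results for stable outputs and negative results for certain unstable ones. Luo and Barber \cite{luo2024} prove limits on evaluating the average performance of a black-box algorithm. Recent methods without validation data use leave-one-out expansions along a gradient trajectory \cite{litman2026}, or refit a square-loss risk minimizer to bound its excess risk \cite{hu2026}. Our student may be an arbitrary discontinuous function of its input, and it is run once.

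\paragraph{Information Bounds and Reweighting.}
Differential privacy and mutual information bound the generalization gap of any post-processing of a release \cite{dwork2015,bassily2016,russo2016,xu2017,lampert2026}. In our regime these bounds stay of constant order, and so can the gap. Our aim is to remove the gap from the estimate.

Leave-one-out likelihood ratios were used for Bayesian CV in \cite{gelfand1992}, where they are averaged over many posterior draws. Known randomization is also the basis of \cite{tian2018}. With a single draw, the plain ratios can be inconsistent for a stable teacher, as Section \ref{sec:main} shows. Our proof combines modified ratios with the change of measure in \cite{russo2016,xu2017}, the H\'ajek projection, and a pigeonhole over scales of the kind used in regularity lemmas.

\section{Model Setup}

Write $n=n_1$. The letter $C$ denotes a universal constant unless its dependence is stated.

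\paragraph{Data generation model.}
The labeled samples $z_j=(x_j,y_j)$, $j\le n$, are i.i.d.\ from an unknown distribution $P$. Let $S_r=(z_1,\dots,z_r)$ and $S=S_n$. We write $T+z$ for a dataset $T$ with $z$ added, and $S_{-I}$ for $S$ without the indices in $I$. The extra inputs $\tilde x_1,\dots,\tilde x_{n_2}$ are independent of $S$, and we treat them as fixed.

\paragraph{Two-stage adversarial training.}
A teacher maps a dataset $T$ to a predictor $\widehat g_T$. The pseudo-labels are $\widehat y_i=\widehat g_S(\tilde x_i)+\sigma\xi_i$, where $\xi\sim N(0,\Id)$ is independent of $S$. Dividing by $\sigma$, we write them as
\begin{equation}\label{eq:release}
D=\mu(S)+\xi,\qquad \mu(T)=\sigma^{-1}\big(\widehat g_T(\tilde x_i)\big)_{i\le n_2}.
\end{equation}
A student is any map from $D$ to a predictor $\widehat f_D$. As in \cite{xing2023}, it sees the labeled samples only through the pseudo-labels. It may use random seeds and pretrained weights independent of $(S,\xi)$, and we condition on these.

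\begin{assumption}\label{as}
The map $\mu$ is invariant to the order of the samples, $\E\|\mu(S)\|^2<\infty$, and
\[
\E\|\mu(S_{r+1})-\mu(S_r)\|^2\le s^2\qquad\text{for } n/2\le r<n .
\]
\end{assumption}

For $n_2\asymp n$ and fixed $\sigma$, a bounded $s$ means that one sample changes the teacher's predictions by $O(n^{-1/2})$ in root mean square. This is the usual order when the dimension is proportional to $n$.

\paragraph{Adversarial risk.}
Let $\ell(D,z)\in[0,1]$ be any measurable loss of $\widehat f_D$ at $z$. The main example is
\begin{equation}\label{eq:loss}
\ell(D,z)=\min\Big\{1,\ \sup_{\|\delta\|\le\epsilon}\big(\widehat f_D(x+\delta)-y\big)^2\Big\}.
\end{equation}
Other attack sets, or the output of a specific attack algorithm, are allowed as well. Our target is the random quantity
\[
R=R(D)=\int \ell(D,z)\,P(dz).
\]

\begin{remark}
The general results use only that $\mu$ takes values in a Euclidean space. They also cover class labels computed from noisy logits, and any amount of data generated from a parameter vector released once with Gaussian noise. For a nonnegative unbounded loss with $\E\int\ell^2dP\le K$, apply them to $\min\{\ell,b\}/b$. Truncation at $b$ changes the risk by at most $K/b$ in expectation, so consistency is preserved if $b$ grows slowly.
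\end{remark}

\section{Analyzing One-Run Cross Validation}

Section \ref{sec:main} treats general teachers, Section \ref{sec:dp} examines whether privacy could replace our assumption, and Section \ref{sec:ridge} gives the shortcut for ridge regression.

\subsection{Convergence Result}\label{sec:main}

Given a set $J$ of labeled indices and vectors $a_j$ computed from $S$, define
\begin{equation}\label{eq:cv}
w_j=\exp\Big(-\ip{\xi}{a_j}-\tfrac12\|a_j\|^2\Big),\qquad
\CV=\frac{\sum_{j\in J}w_j\,\ell(D,z_j)}{\sum_{j\in J}w_j}.
\end{equation}
The samples in $J$ remain in the teacher's training set.

The natural choice is $a_j=\mu(S)-\mu(S_{-j})$, which makes $w_j$ the likelihood ratio of $D$ without and with sample $j$. This choice can fail. Let $z_j$ be fair signs, $\mu(T)=\sum_{z\in T}z$ and $\ell=\mathbf 1\{z=1\}$. Then $s=1$ and $R=1/2$, but $\CV$ converges to the random limit $1/(1+e^{2\xi})$. All the weights use the same coordinate of the noise, so it does not average out.

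We remove shared directions by orthogonalization. A second difficulty is that the influence of one sample may change completely when another is deleted. We handle this by averaging influences over training sets of very different sizes.

\paragraph{The estimator.}
Let $L$ be the largest integer with $2^{L\cdot 6^{2L^2}}\le n/2$, and put $M_l=2^{L\cdot6^l}$, so that $M_{l+1}=M_l^6$.
\begin{enumerate}
\item Draw $u$ uniformly from $\{0,2L,\dots,2L(L-1)\}$ and then $i$ uniformly from $\{u,\dots,u+L-1\}$, independently of $(S,\xi)$. Let $J$ be the last $M_{i+1}$ indices.
\item For $j\in J$, evaluate at $z_j$ the averaged influence
\begin{equation}\label{eq:psi}
\psi(z)=\frac1L\sum_{l=u+L}^{u+2L-1}\big[\mu(S_{n-M_l}+z)-\mu(S_{n-M_l})\big].
\end{equation}
\item Let $a_j$ be the component of $\psi(z_j)$ orthogonal to the span of $\{\psi(z_{j'}):j'\in J,\ j'<j\}$. Return \eqref{eq:cv}.
\end{enumerate}
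This takes $n^{o(1)}$ refits of the teacher and none of the student. It does not require knowledge of $s$.

\begin{theorem}[Convergence of One-Run Cross Validation]\label{thm:main}
There are universal constants $C$ and $n_0$ such that, for all $n\ge n_0$, every teacher and distribution satisfying Assumption \ref{as}, every student and every loss in $[0,1]$,
\[
\E|\CV-R|\le \frac{C(1+s)}{(\log\log n)^{1/4}}.
\]
\end{theorem}

The content of the theorem is uniform consistency at any fixed $s$. By comparison, the mutual information bound of \cite{xu2017} on the unweighted training loss is of order $s$. Our worst-case schedule is asymptotic and is not intended for practical sample sizes. A polynomial rate is impossible under Assumption \ref{as}, by Theorem \ref{thm:lower} below.

Bagging stabilizes arbitrary learners \cite{soloff2024}, and it supplies exactly the level of stability needed here.

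\begin{corollary}\label{cor:bag}
Take any order-invariant learner with predictions in $[-1,1]$. Let the teacher average its predictions over all subsamples of a fixed size $q\le n/4$. Then Assumption \ref{as} holds for every $P$ with $s^2=n_2/(n\sigma^2)$. In particular, if $n_2=O(n)$ and $\sigma$ is fixed, then $\E|\CV-R|\to0$ uniformly over base learners, students, attacks and distributions.
\end{corollary}

Both stages may thus be neural networks. Minimizing $\CV$ over a fixed number of configurations also selects one whose risk is asymptotically the smallest.

The proof of Theorem \ref{thm:main} rests on two lemmas. Let $k\ge2$, $m=k^2$ and $|J|=k^6$. Let $\psi$ be any map computed from $S_{-J}$, and put $\bar\psi=\int\psi\,dP$. For $I\subset J$ with $|I|=m$, define
\[
e_I=\mu(S)-\E[\mu(S)\mid S_{-I}]-\sum_{j\in I}\big(\psi(z_j)-\bar\psi\big),\qquad \alpha=\frac1m\E\|e_I\|^2 .
\]
By symmetry $\alpha$ does not depend on $I$. It measures how well $\psi$ describes the joint influence of $m$ samples. For fresh i.i.d.\ samples $z'_1,z'_2,\dots$, define
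\[
\rho(r)=\E\,\mathrm{dist}\big(\psi(z'_{r+1}),\ \mathrm{span}\{\psi(z'_1),\dots,\psi(z'_r)\}\big)^2 .
\]
The sequence $\rho$ is nonincreasing.

\begin{lemma}\label{lem:weights}
Suppose $\rho(0)\le s^2$, and form $a_j$ from $\psi$ as in Step 3. Then
\[
\E|\CV-R|\le C\Big(\alpha+\rho(k)-\rho(k^6)+\frac{1+s^2}{\log k}\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:additive}
Under Assumption \ref{as}, there is a nonincreasing sequence $v(r)\in[0,s^2]$, determined by $(\mu,P,n)$, with the following property. For every $(u,i)$ in Step 1, the map \eqref{eq:psi} and $k=M_i$ satisfy
\[
\alpha\le C\big(v(M_u)-v(M_{u+2L})+s^2/L\big).
\]
\end{lemma}

A bounded monotone sequence changes little over most of a collection of disjoint intervals. The random choice of scales therefore makes both differences small. All proofs are in the appendix.

\subsection{A Private First Stage May Not Be Enough}\label{sec:dp}

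A stable teacher followed by Gaussian noise resembles a differentially private mechanism. This suggests a question:
\begin{center}
\textit{Can the risk be estimated whenever each sample has a bounded effect on the law of the release?}
\end{center}
The answer is no. Call a first stage $\eta$-differentially private if adding or deleting one sample changes the probability of every output by a factor of at most $e^\eta$.

\begin{theorem}\label{thm:dp}
For every $\eta>0$ and every even $n$, there are a dimension $d$, an $\eta$-differentially private first stage with output $D$, and a binary classifier $\widehat f_D$ on $\mathbb R^d$ such that
\[
\inf_{\widehat R}\ \sup_P\ \E\big|\widehat R(S,D)-R\big|\ge \frac{\tanh(\eta/4)}{13}.
\]
Here $R$ is the misclassification risk under an $\mathcal L_\infty$ attack of any radius below $1$. The estimator may know both stages and rerun them without limit.
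\end{theorem}

For small $\eta$, privacy already ensures that the training loss is accurate to $O(\eta+n^{-1/2})$ \cite{dwork2015,bassily2016}. Theorem \ref{thm:dp} shows that no estimator improves the order in $\eta$ for general private releases. Theorem \ref{thm:main} shows that for releases of the form \eqref{eq:release} the corresponding term can be removed entirely.

\subsection{Shortcut Formula for Ridge Regression}\label{sec:ridge}

When different samples interact weakly, neither orthogonalization nor averaging is needed. Put $\Delta_j=\mu(S)-\mu(S_{-j})$ and, for $j\ge2$, $\Delta'_j=\mu(S_{-1})-\mu(S_{-\{1,j\}})$. Let $[\cdot]_t$ denote projection onto the centered ball of radius $\sqrt t$.

\begin{lemma}\label{lem:plain}
Let $\mu$ be order-invariant and $t>0$. Use \eqref{eq:cv} with $J=\{1,\dots,n\}$ and $a_j=[\Delta_j]_t$. Then
\[
\E|\CV-R|\le 2\,\PP(\|\Delta_1\|^2>t)+3\sqrt\kappa,\qquad
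\kappa=\frac{e^t}{n}+e^t\,\E|\ip{\Delta_1}{\Delta_2}|+\E\|\Delta_2-\Delta_2'\|.
\]
\end{lemma}

Now let the teacher be
\[
\widehat\theta(T)=\arg\min_\theta\sum_{(x,y)\in T}(y-x^\top\theta)^2+n\lambda\|\theta\|^2,\qquad\lambda>0.
\]
Let $X$ and $\widetilde X$ be the labeled and extra design matrices, and let $G=X^\top X+n\lambda\Id$. The leave-one-out identity for ridge regression gives
\begin{equation}\label{eq:shortcut}
\Delta_j=\frac{r_j}{\sigma}\,\widetilde XG^{-1}x_j,\qquad
r_j=y_j-x_j^\top\widehat\theta(S_{-j})=\frac{y_j-x_j^\top\widehat\theta(S)}{1-x_j^\top G^{-1}x_j}.
\end{equation}
Neither stage has to be refitted.

Fix $\tau\ge1$ with $\|\widetilde X\|_{\rm op}^2\le\tau n\sigma^2$. For fixed $\sigma$, $n_2\ge n$ and $\|\widetilde X\|_{\rm op}^2\asymp n_2$, one can take $\tau\asymp n_2/n$. Let $\mathcal P_K$ be the class of distributions with
\[
\E\big[(1+\|x\|^2/n)\,\zeta\zeta^\top\big]\preceq K\,\Id,\qquad \zeta=(1,x^\top,y)^\top .
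\]
This class imposes no model for $y$ given $x$. For a suitable constant $K$ it contains the Gaussian model of \cite{xing2023} with $d=O(n)$.

\begin{theorem}\label{thm:ridge}
Use the estimator of Lemma \ref{lem:plain} with \eqref{eq:shortcut} and $t=\frac14\log n$. For every $n\ge3$, every $P\in\mathcal P_K$, every student and every loss in $[0,1]$,
\[
\E|\CV-R|\le 2\,\PP\big(\tau r_1^2>\lambda\log n\big)+C_{K,\lambda}\sqrt\tau\,n^{-1/8}\le C'_{K,\lambda}\,\frac{\tau}{\log n}.
\]
Moreover, Assumption \ref{as} holds with $s^2=C_{K,\lambda}\tau$.
\end{theorem}

In the Gaussian model, $r_1$ is conditionally Gaussian, and its conditional variance is bounded outside an event of exponentially small probability. For bounded $\tau$ the error is then polynomially small. Over the whole class, the logarithm cannot be improved.

\begin{theorem}\label{thm:lower}
Let $d=n$, $K\ge6$ and $\widetilde X^\top\widetilde X=\tau n\sigma^2\Id$ with $\tau\ge1$. Use the loss \eqref{eq:loss} with the Euclidean norm and $\epsilon<\sqrt{n/2}$. For $n\ge n_0(\lambda)$, every possibly randomized estimator $\widehat R(S,D,\widehat f_D)$ satisfies
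\[
\sup_{P\in\mathcal P_K,\ \mathrm{student}}\E|\widehat R-R|\ge c_\lambda\min\Big\{1,\frac{\tau}{\log n}\Big\},\qquad c_\lambda>0 .
\]
\end{theorem}

The estimator in Theorem \ref{thm:lower} may refit the teacher and inspect the trained predictor, but it has no other access to the student. Theorems \ref{thm:ridge} and \ref{thm:lower} show that uniform consistency is possible if and only if $\tau=o(\log n)$. Beyond this point the pseudo-labels can reveal which samples were used. The same logarithmic scale governs the sample size of importance sampling \cite{chatterjee2018}, but here it limits every one-run estimator.

\section{Conclusion and Future Directions}

Gaussian noise in the pseudo-labels of a stable teacher allows the teacher's training set to serve as a test set for any student. Privacy alone does not give this property. For ridge teachers the estimator has a closed form and is minimax rate-optimal.

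Two questions remain open. First, for general teachers and a sufficiently large constant $s$, the optimal error lies between the orders $1/\log n$ and $(\log\log n)^{-1/4}$. We do not know whether $s^2=o(\log n)$ suffices for all teachers. Second, our results do not cover a second stage that also uses the original labeled samples, or extra inputs drawn from an unperturbed generator fitted to them, as in \cite{gowal2021}.

\appendix
\section{Proofs}

We use two elementary facts throughout. First, let $a$ be a function of $S$ and put $W(a)=\exp(-\ip\xi a-\|a\|^2/2)$. Tilting the law of $(S,D)$ by $W(a)$ preserves the law of $S$ and changes the conditional law of $D$ to $N(\mu(S)-a,\Id)$. Under the original law,
\[
\E[W(a)\mid S]=1,\qquad \E[W(a)W(a')\mid S]=e^{\ip a{a'}}.
\]
For mutually orthogonal $a_j$, the $W(a_j)$ are independent given $S$, and their product is $W(\sum_j a_j)$.

Second, put $\ell_j=\ell(D,z_j)$, $V=|J|^{-1}\sum_{j\in J} w_j(\ell_j-R)$ and $\bar w=|J|^{-1}\sum_{j\in J}w_j$. Since $V=\bar w(\CV-R)$ and $|\CV-R|\le1$,
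\begin{equation}\label{eq:norm}
|\CV-R|\le|V|+|\bar w-1|.
\end{equation}

\subsection{Theorem \ref{thm:main}}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
Write $\mathcal E=\alpha+\rho(k)-\rho(k^6)+(1+s^2)/\log k$. We may assume $\mathcal E\le1$. Relabel the elements of $J$, in order, as $1,\dots,k^6$. Let $\Pi_r$ be the orthogonal projection onto the span of $\psi(z_1),\dots,\psi(z_r)$.

Call $z$ \emph{large} if $\|\psi(z)\|^2>\log k$. Each sample in $J$ is large with probability at most $s^2/\log k\le\mathcal E$. Let $\psi^\circ(z)=\psi(z)\mathbf 1\{z\text{ is not large}\}$, and set
\[
a_j^\circ=(\Id-\Pi_{j-1})\psi^\circ(z_j),\qquad w_j^\circ=W(a_j^\circ).
\]
Each $a^\circ_j$ equals $a_j$ or $0$, so these vectors are mutually orthogonal. Given $S$, the $w_j^\circ$ are therefore independent, with mean $1$ and second moment at most $k$. Also
\begin{equation}\label{eq:trunc}
\E|w_j-w_j^\circ|\le2\mathcal E.
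\end{equation}

\emph{Step 1: the mean of the tilted release.}
Fix $I\subset J$ with $|I|=m$ and $\min I>k^3$. Let $\Q_I$ be the law of $(S,D)$ tilted by $\prod_{j\in I}w_j^\circ$. Under $\Q_I$, the conditional law of $D$ is $N(Y,\Id)$, where $Y=\mu(S)-\sum_{j\in I}a_j^\circ$.

Put $\bar\psi^\circ=\int\psi^\circ dP$ and $\chi_j=\psi^\circ(z_j)-\bar\psi^\circ$. Substituting the definition of $e_I$ gives $Y=Y_0+Y_1+Y_2$, where
\begin{align*}
Y_0&=\E[\mu(S)\mid S_{-I}]+\sum_{j\in I}(\psi-\psi^\circ)(z_j)-m(\bar\psi-\bar\psi^\circ),\\
Y_1&=\Pi_k\sum_{j\in I}\chi_j,\\
Y_2&=e_I+\sum_{j\in I}(\Pi_{j-1}-\Pi_k)\chi_j-\sum_{j\in I}(\Id-\Pi_{j-1})\bar\psi^\circ .
\end{align*}
Given $S_{-J}$, the $\chi_j$ are i.i.d.\ and centered. Hence $\E\|Y_1\|^2\le ms^2$.

The first sum in $Y_2$ is a martingale sum. Centering and truncation do not increase the second moments of its terms. Its second moment is thus at most
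\[
\sum_{j\in I}\E\|(\Pi_{j-1}-\Pi_k)\psi(z_j)\|^2=\sum_{j\in I}\big(\rho(k)-\rho(j-1)\big)\le m\big(\rho(k)-\rho(k^6)\big).
\]
For $j\in I$, the range of $\Pi_{j-1}$ contains $k^{-3}\sum_{r\le k^3}\psi^\circ(z_r)$. This vector has mean-square distance at most $s^2/k^3$ from $\bar\psi^\circ$. The second sum in $Y_2$ therefore has second moment at most $m^2s^2/k^3=ms^2/k$. Altogether,
\[
\E\|Y_2\|^2\le3m\mathcal E .
\]

\emph{Step 2: the samples in $I$ act as a test set under $\Q_I$.}
Let $\mathcal G$ be generated by $S_{-I}$ together with the positions and values of the large samples in $I$. Both $Y_0$ and $\Pi_k$ are $\mathcal G$-measurable. Let $\Q^0$ be the law under which $S\sim P^n$ and
\[
D\mid S\sim N(Y_0,\Gamma),\qquad \Gamma=\Id+(k-1)\Pi_k .
\]
The projection $\Pi_k$ has rank at most $k$, and its range contains $Y_1$. The formula for the divergence between Gaussians gives
\begin{align*}
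\mathrm{KL}(\Q_I\|\Q^0)
&\le\tfrac12\E\big[\log\det\Gamma+(Y_1+Y_2)^\top\Gamma^{-1}(Y_1+Y_2)\big]\\
&\le\tfrac k2\log k+\tfrac1k\E\|Y_1\|^2+\E\|Y_2\|^2\le Cm\mathcal E,
\end{align*}
where we used $m=k^2$ and $(\log k)^2\le k$.

Under $\Q^0$ and given $(\mathcal G,D)$, the samples in $I$ that are not large are i.i.d.\ from $P$ conditioned on not being large. Let $\bar\ell_I=m^{-1}\sum_{j\in I}\ell_j$ and $R'=\E_{\Q^0}[\bar\ell_I\mid\mathcal G,D]$. Hoeffding's inequality gives $\Q^0(m(\bar\ell_I-R')^2>x)\le2e^{-2x}$, so $\E_{\Q^0}\exp(m(\bar\ell_I-R')^2)\le3$. By the Donsker--Varadhan inequality,
\[
m\,\E_{\Q_I}(\bar\ell_I-R')^2\le \mathrm{KL}(\Q_I\|\Q^0)+\log3\le Cm\mathcal E .
\]
Moreover, $|R'-R|$ is at most the fraction of large samples in $I$ plus $P\{z:z\text{ is large}\}$. This bound depends only on $S$, and its expectation is at most $2\mathcal E$. Consequently
\begin{equation}\label{eq:block}
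\E\Big[\,|\bar\ell_I-R|\prod_{j\in I}w_j^\circ\Big]=\E_{\Q_I}|\bar\ell_I-R|\le C\sqrt{\mathcal E}.
\end{equation}

\emph{Step 3: averaging over $I$.}
Split $J$ into $m$ consecutive groups of size $k^4$. In group $r$, let $\bar w_r$ be the average of the $w_j^\circ$, and let $\widehat R_r$ be the $w^\circ$-weighted average of the $\ell_j$. Put $Z=\prod_r\bar w_r$ and $\widetilde R=m^{-1}\sum_r\widehat R_r$. If $I$ ranges over the sets with one index from each group, then
\[
\operatorname*{avg}_I\Big[(\bar\ell_I-R)\prod_{j\in I}w_j^\circ\Big]=Z(\widetilde R-R).
\]
A fraction $1/k$ of these sets have $\min I\le k^3$, and for them the left side of \eqref{eq:block} is at most $1$. Thus $\E[Z|\widetilde R-R|]\le C\sqrt{\mathcal E}+1/k$.

Conditional independence of the weights gives
\[
\E[(\bar w_r-1)^2\mid S]\le k^{-3},\qquad \E(Z-1)^2\le(1+k^{-3})^{k^2}-1\le2/k .
\]
Since $|\widetilde R-R|\le1$, it follows that $\E|\widetilde R-R|\le C\sqrt{\mathcal E}$. Finally,
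\[
\frac1{|J|}\sum_{j\in J}w_j^\circ(\ell_j-R)=\frac1m\sum_r\bar w_r(\widehat R_r-R),
\]
which is within $k^{-3/2}$ of $\widetilde R-R$ in $L^1$. By \eqref{eq:trunc}, $\E|V|\le C\sqrt{\mathcal E}$ and $\E|\bar w-1|\le k^{-3/2}+2\mathcal E$. Now apply \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:additive}]
For a map $f$ computed from $S$, write $\|f\|_2^2=\E\|f(z)\|^2$, where $z\sim P$ is independent of $S$. For $1\le r\le n$ define
\[
f_r(z)=\E[\mu(S)\mid S_{n-r},\,z_n=z]-\E[\mu(S)\mid S_{n-r}],\qquad v(r)=\|f_r\|_2^2 .
\]
For $r'\ge r$ we have $f_{r'}(z)=\E[f_r(z)\mid S_{n-r'},z]$. So $v$ is nonincreasing and $\|f_r-f_{r'}\|_2^2=v(r)-v(r')$. Also $v(1)\le\E\|\mu(S_n)-\mu(S_{n-1})\|^2\le s^2$. Write $f_*=f_{M_{u+2L}}$ and $\beta=v(M_u)-v(M_{u+2L})$.

\emph{Step 1: the teacher is nearly additive in $m$ samples.}
By symmetry, take $I$ to be the last $m$ indices. The martingale increments of $\mu(S)$ satisfy
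\[
\E[\mu(S)\mid S_{n-r+1}]-\E[\mu(S)\mid S_{n-r}]=f_r(z_{n-r+1}).
\]
Hence $F=\mu(S)-\E[\mu(S)\mid S_{-I}]$ has $\E\|F\|^2=\sum_{r\le m}v(r)$. The variables $f_*(z_j)$, $j\in I$, are orthogonal in $L^2$, and $\E\ip F{f_*(z_j)}=\|f_*\|_2^2$. Therefore
\begin{equation}\label{eq:hajek}
\E\Big\|F-\sum_{j\in I}f_*(z_j)\Big\|^2=\sum_{r\le m}\big(v(r)-v(M_{u+2L})\big)\le ks^2+m\beta .
\end{equation}
The last step splits the sum at $r=k\ge M_u$.

\emph{Step 2: comparison across sample sizes.}
For $u+L\le l<u+2L$, put
\[
\delta_l(z)=\mu(S_{n-M_l}+z)-\int\mu(S_{n-M_l}+z')\,P(dz').
\]
Then $\psi-\bar\psi=L^{-1}\sum_l\delta_l$, and $\|\delta_l\|_2\le s$ by Assumption \ref{as}. Let $E_l$ denote conditional expectation given $(S_{n-M_l},z)$.

Set $\nu=\mu(S_n)-\mu(S_{n-M_l+1})$. The triangle inequality gives $\E\|\nu\|^2\le M_l^2s^2$. For each $j$ with $n-M_{l+1}<j\le n-M_l+1$, order invariance gives
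\[
\E[\nu\mid S_{n-M_{l+1}},z_j]-\E[\nu\mid S_{n-M_{l+1}}]=\big(f_{M_{l+1}}-E_{l+1}\delta_l\big)(z_j).
\]
The left sides are projections of $\nu$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\|f_{M_{l+1}}-E_{l+1}\delta_l\|_2^2\le\frac{M_l^2s^2}{M_l^6-M_l+1}\le\frac{s^2}{M_l}\le\frac{s^2}L .
\end{equation}

\emph{Step 3: averaging the influences.}
Decompose
\[
\delta_l-f_*=(\delta_l-E_{l+1}\delta_l)+(E_{l+1}\delta_l-f_{M_{l+1}})+(f_{M_{l+1}}-f_*).
\]
The first term equals $(E_l-E_{l+1})\delta_l$. These terms are orthogonal for different $l$ and have norm at most $s$, so their average has norm at most $s/\sqrt L$. The second term is bounded by \eqref{eq:bessel}, and the third has norm at most $\sqrt\beta$. Thus
\[
\|\psi-\bar\psi-f_*\|_2\le 2s/\sqrt L+\sqrt\beta .
\]
Given $S_{-I}$, the variables $(\psi-\bar\psi-f_*)(z_j)$, $j\in I$, are independent and centered. Their sum has second moment at most $m(2s/\sqrt L+\sqrt\beta)^2$. Combining this with \eqref{eq:hajek} and $k\ge2^L\ge L$ gives $\alpha\le C(\beta+s^2/L)$.
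\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $(u,i)$ and let $k=M_i$. Then $|J|=k^6\le M_{u+L}$, so the map \eqref{eq:psi} is computed from $S_{-J}$. It satisfies $\rho(0)\le s^2$, and $\log k\ge L\log2$. Lemmas \ref{lem:weights} and \ref{lem:additive} bound the conditional error by
\[
C\Big(v(M_u)-v(M_{u+2L})+\rho(M_i)-\rho(M_{i+1})+\frac{1+s^2}L\Big)^{1/2}.
\]
The sequence $\rho$ depends on $u$ but not on $i$, so its differences telescope and average over $i$ to at most $s^2/L$. The differences of $v$ likewise average over $u$ to at most $s^2/L$. Jensen's inequality gives $\E|\CV-R|\le C(1+s)/\sqrt L$. By its definition, $L\ge c\sqrt{\log\log n}$ for a universal $c>0$ and all large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bag}]
Write $\mathrm{Var}(U)=\E\|U-\E U\|^2$. The vector $\mu(S_r)$ is a U-statistic of order $q$ whose kernel has squared norm at most $n_2/\sigma^2$. Hoeffding's variance formula \cite{hoeffding1948}, applied to each coordinate, gives
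\[
\mathrm{Var}\,\mu(S_r)=\sum_{p=1}^q\frac{\binom qp}{\binom rp}\gamma_p,
\]
where the $\gamma_p\ge0$ do not depend on $r$ and sum to the variance of the kernel.

Since $\mu(S_{r+1})$ is the conditional expectation of $\mu(S_r)$ given the unordered sample $S_{r+1}$, for $r\ge n/2$ we obtain
\[
\E\|\mu(S_{r+1})-\mu(S_r)\|^2=\mathrm{Var}\,\mu(S_r)-\mathrm{Var}\,\mu(S_{r+1})
=\sum_p\frac p{r+1}\frac{\binom qp}{\binom rp}\gamma_p\le\sum_p\frac{p2^{-p}}{r+1}\gamma_p\le\frac{n_2}{n\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Theorem \ref{thm:dp}}

\begin{proof}[Proof of Theorem \ref{thm:dp}]
Let $h=\eta/4$. For $\omega\in\{\pm1\}^d$, define $P_\omega$ as follows. The label $y$ is a fair sign, and the products $yx_i\in\{\pm1\}$ are independent of each other and of $y$, with means $\omega_i\tanh h$.

Let $U_i$ be the sum of $yx_i$ over the labeled samples. The first stage is the exponential mechanism \cite{mcsherry2007} that releases $D=i$ with probability proportional to $e^{-2h|U_i|}$. One sample changes each $U_i$ by $1$, so it changes each output probability by a factor of at most $e^{4h}=e^\eta$. The student is $\widehat f_D(x)=\mathrm{sign}(x_D)$. Its adversarial risk is $R=(1-\omega_D\tanh h)/2$.

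Draw $\omega$ uniformly. The release is independent of $\omega$ given $S$, so
\[
\PP(\omega_D=\pm1\mid S,D)=\frac{e^{\pm hU_D}}{2\cosh(hU_D)}.
\]
The two possible values of $R$ differ by $\tanh h$. Every estimator therefore has average error at least
\[
\tanh h\cdot\E\frac{e^{-h|U_D|}}{2\cosh(hU_D)}.
\]

Let $U$ be a sum of $n$ fair signs, with mass function $\pi$. The $U_i$ are i.i.d.\ with mass proportional to $\pi(x)\cosh(hx)$. As $d\to\infty$ with $n$ fixed, the law of large numbers shows that the mass function of $U_D$ converges to the one proportional to $\pi(x)\cosh(hx)e^{-2h|x|}$. The last expectation converges to
\[
\frac{\E e^{-3h|U|}}{2\,\E[\cosh(hU)e^{-2h|U|}]}\ge\frac{\E e^{-3h|U|}}{2\,\E e^{-h|U|}}.
\]
Since $n$ is even, $U$ is even, and $\pi(2r)$ is nonincreasing in $r\ge0$. Grouping $r$ into triples $\{3p,3p+1,3p+2\}$ gives
\[
\E e^{-h|U|}\le2\sum_{r\ge0}\pi(2r)e^{-2hr}\le6\sum_{p\ge0}\pi(2p)e^{-6hp}\le6\,\E e^{-3h|U|}.
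\]
The limit is thus at least $1/12$, and the claim follows for large $d$.
\end{proof}

\subsection{Shortcut Formula}

\begin{proof}[Proof of Lemma \ref{lem:plain}]
We compare $V$ with a version that does not involve $z_1$, in the manner of \cite{chatterjee2007}. Put $g_j=\ell_j-R$, $a_j'=[\Delta'_j]_t$ and $\xi'=D-\mu(S_{-1})$. Define
\[
w_j'=\exp\big(-\ip{\xi'}{a'_j}-\tfrac12\|a'_j\|^2\big),\qquad V'=\frac1n\sum_{j\ge2}w_j'g_j .
\]
Then $V'$ is a function of $(S_{-1},D)$. Let $\phi(x)$ be $x/\sqrt\kappa$ clipped to $[-1,1]$, so that $|x|\le\sqrt\kappa+x\phi(x)$. By exchangeability, $\E[V\phi(V)]=\E[w_1g_1\phi(V)]$.

Let $\Q$ be the law with $S\sim P^n$ and $D\mid S\sim N(\mu(S_{-1}),\Id)$. Under $\Q$, $z_1$ is independent of $(S_{-1},D)$, so $\E_\Q[g_1\phi(V')]=0$. On the event $\mathcal A=\{\|\Delta_1\|^2\le t\}$, the law tilted by $w_1$ coincides with $\Q$. Hence
\[
\E[V\phi(V)]\le2\,\PP(\mathcal A^c)+\kappa^{-1/2}\,\E_\Q\big[|V-V'|\mathbf 1_{\mathcal A}\big].
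\]

Under $\Q$, the vector $\xi'$ is standard Gaussian given $S$. On $\mathcal A$ we have $D-\mu(S)=\xi'-a_1$, and so
\[
w_j=e^{\ip{a_1}{a_j}}\exp\big(-\ip{\xi'}{a_j}-\tfrac12\|a_j\|^2\big).
\]
The $L^1$ distance between the densities of $N(a,\Id)$ and $N(a',\Id)$ is at most $\|a-a'\|$. Thus on $\mathcal A$ we have $\E_\Q[w_1\mid S]\le e^t$ and, for $j\ge2$,
\[
\E_\Q\big[|w_j-w'_j|\mid S\big]\le|e^{\ip{a_1}{a_j}}-1|+\|a_j-a'_j\|\le e^t|\ip{\Delta_1}{\Delta_j}|+\|\Delta_j-\Delta'_j\| .
\]
It follows that $\E_\Q[|V-V'|\mathbf 1_{\mathcal A}]\le\kappa$, and so $\E|V|\le2\,\PP(\mathcal A^c)+2\sqrt\kappa$. Also
\[
\E(\bar w-1)^2=n^{-2}\sum_{i,j}\E\big(e^{\ip{a_i}{a_j}}-1\big)\le\kappa.
\]
Now apply \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
Constants in this proof depend on $(K,\lambda)$. Comparing the ridge objective with its value at $0$ gives $\E\|\widehat\theta(S_r)\|^2\le K/\lambda$ for $r\le n$.

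\emph{One sample.}
For a dataset $T$, let $A=(\sum_{(x',y')\in T}x'x'^\top+n\lambda\Id)^{-1}$. For an additional sample $z=(x,y)$, let $h=x^\top Ax$ and $b=\widetilde XAx/\sigma$. Since $\|A\|_{\rm op}\le1/(n\lambda)$,
\begin{equation}\label{eq:b}
\|b\|^2\le\tau h/\lambda,\qquad \mu(T+z)-\mu(T)=\frac{y-x^\top\widehat\theta(T)}{1+h}\,b .
\end{equation}
The increment therefore has squared norm at most $\tau(y-x^\top\widehat\theta(T))^2/(4\lambda)$. This proves Assumption \ref{as} with $s^2=C\tau$. It also gives $\|\Delta_1\|^2\le\tau r_1^2/(4\lambda)$, where $\E r_1^2\le K(1+K/\lambda)$.

\emph{Two samples.}
Take $T=S_{-\{1,2\}}$. For $i,j\in\{1,2\}$, put $h_{ij}=x_i^\top Ax_j$, $b_i=\widetilde XAx_i/\sigma$ and $p_i=y_i-x_i^\top\widehat\theta(T)$. Let $c=(\Id+(h_{ij}))^{-1}p$, so that $\|c\|\le\|p\|$. The Woodbury formula gives $\mu(S)=\mu(T)+c_1b_1+c_2b_2$. Subtracting the one-sample formulas yields
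\[
\Delta_1=c_1\Big(b_1-\frac{h_{12}b_2}{1+h_{22}}\Big),\quad
\Delta_2=c_2\Big(b_2-\frac{h_{12}b_1}{1+h_{11}}\Big),\quad
\Delta_2-\Delta_2'=-h_{12}\Big(\frac{c_1b_2}{1+h_{22}}+\frac{c_2b_1}{1+h_{11}}\Big).
\]
By \eqref{eq:b} and $h_{12}^2\le h_{11}h_{22}$,
\[
|\ip{\Delta_1}{\Delta_2}|\le\|p\|^2\Big(|\ip{b_1}{b_2}|+\frac\tau\lambda|h_{12}|\Big),\qquad
\|\Delta_2-\Delta'_2\|\le\sqrt{\tau/\lambda}\,\|p\|\,|h_{12}| .
\]

Let $H$ be a matrix determined by $T$ with $\|H\|_{\rm op}\le H_0$ for a constant $H_0$. Integrating over $x_2$ bounds the mean of $|x_1^\top Hx_2|$ by $\sqrt K H_0\|x_1\|$. Use $\|x_1\|\le\sqrt n(1+\|x_1\|^2/n)$, the definition of $\mathcal P_K$, and the same bound with the two samples exchanged. This gives
\[
\E\big[(1+\|p\|^2)\,|x_1^\top Hx_2|\big]\le C\sqrt n\,H_0\big(1+\E\|\widehat\theta(T)\|^2\big)\le C\sqrt n\,H_0 .
\]
Apply this to $H=A$, with $H_0=1/(n\lambda)$, and to $H=A\widetilde X^\top\widetilde XA/\sigma^2$, with $H_0=\tau/(n\lambda^2)$. We obtain
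\[
\E|\ip{\Delta_1}{\Delta_2}|+\E\|\Delta_2-\Delta_2'\|\le C\tau/\sqrt n .
\]
With $t=\frac14\log n$, it follows that $\kappa\le C\tau n^{-1/4}$. Lemma \ref{lem:plain} gives the first inequality of the theorem. Markov's inequality and $\tau\ge1$ give the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
As in the lower bounds for adaptive data analysis \cite{hardt2014}, the student will know $P$ and reconstruct the sample. Let
\[
b^2=\max\{1,\,16(1+\lambda)^2(\log n)/\tau\},\qquad q=\lfloor n/b^2\rfloor .
\]
For $\omega\in\{\pm1\}^q$, define $P_\omega$ as follows. Draw $i$ uniformly from $\{1,\dots,n\}$ and set $x=\sqrt n\,\mathbf e_i$. Set $y=b\omega_i$ if $i\le q$, and $y=0$ otherwise. Then $\|x\|^2=n$, $\E xx^\top=\Id$ and $\E y^2\le1$, so $P_\omega\in\mathcal P_6$.

Let $N_i$ be the number of labeled samples at $\sqrt n\,\mathbf e_i$. From $D$ the student computes
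\[
U=\frac{\widetilde X^\top D}{\sigma\tau\sqrt n}=\sqrt n\,\widehat\theta(S)+\xi'',\qquad \xi''\sim N(0,\Id/\tau).
\]
For $i\le q$ we have $\sqrt n\,\widehat\theta_i(S)=b\omega_iN_i/(N_i+\lambda)$. Put $b_0=b/(2(1+\lambda))$, and let $\mathcal A=\{\max_i|\xi''_i|<b_0\}$. This event is independent of $S$, and
\[
\PP(\mathcal A^c)\le 2ne^{-\tau b_0^2/2}\le2/n .
\]
On $\mathcal A$, an index $i\le q$ satisfies $|U_i|<b_0$ exactly when $N_i=0$.

For $\varsigma\in\{\pm1\}$, define a student whose predictor is constant on each of the disjoint attack balls around the points $\sqrt n\,\mathbf e_i$, and zero elsewhere. On ball $i$ it predicts $\varsigma b\omega_i$ if $i\le q$ and $|U_i|<b_0$, and the true label otherwise. Let $N_0=\#\{i\le q:N_i=0\}$. On $\mathcal A$, the risk is $0$ if $\varsigma=1$ and $N_0/n$ if $\varsigma=-1$.

Draw $(\omega,\varsigma)$ uniformly, and condition on the sampled indices and on $\xi$. Flip $\varsigma$ together with every $\omega_i$ that has $N_i=0$. This preserves the uniform law. On $\mathcal A$ it leaves $(S,D,\widehat f_D)$ unchanged and exchanges the two values of the risk. Every estimator therefore has average error at least
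\[
\frac{\PP(\mathcal A)\,\E N_0}{2n}\ge\frac12\Big(1-\frac2n\Big)\frac qn\Big(1-\frac1n\Big)^n\ge c_\lambda\min\Big\{1,\frac\tau{\log n}\Big\}
\]
for $n\ge n_0(\lambda)$. Some pair $(\omega,\varsigma)$ attains at least this average.
\end{proof}

\end{document}
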